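# Trajectory Planning Among Jointly Gaussian Obstacles from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study chance-constrained trajectory planning among polyhedral obstacles whose face coefficients are Gaussian with unknown moments. Existing moment-based guarantees split the chance constraint with Boole's inequality, at a loss that more data cannot remove. We show that for jointly Gaussian coefficients the split can be replaced by a scalar inflation of the sample covariance, even when that matrix is singular. Suppose there are $K$ faces over the horizon, with $n$ coefficients each, and the risk level is at most $0.15$. For $\eta\le1$, we prove that $O(\eta^{-2}(n+\log(K/\beta)))$ samples give the following with confidence $1-\beta$: every accepted plan is safe, and every plan that satisfies the joint Big-M constraint under $1+\eta$ times the true noise is accepted. This order is optimal among all planners when $K\ge\max\{2n,9\}$ and $\beta\le1/8$. We also prove a weaker, polylogarithmic bound that avoids the Big-M step.

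## I. INTRODUCTION

A chance-constrained planner limits the probability of colliding at any time in its horizon. The usual route to a solvable program is to select one face of each obstacle at each step and to divide the allowed risk $\epsilon$ among the faces by Boole's inequality [1]. Obstacle positions are strongly correlated in time, so this division can count one dangerous outcome many times.

Lefkopoulos and Kamgarpour [2] treated Gaussian faces whose moments are estimated from samples. Their main theorem states that a solution of a tightened mixed-integer program is feasible for the Boole reformulation with probability at least $1-2\beta K$. Its general covariance margin does not vanish as data accumulate. The journal version [3] obtained a vanishing margin, and Ren, Ahn and Kamgarpour [4] sharpened the mean term and treated mixtures. Two limitations remain. The variance bounds in [3], [4] are derived for one fixed state, whereas the optimizer depends on the samples. Moreover, even with unlimited data these methods recover only the Boole reformulation.

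Methods that keep the joint constraint have other data requirements. The a priori bound of the scenario approach [5], [6] grows like the number of decision variables divided by $\epsilon$. Calibrating a set of prescribed shape [7], [8] removes the dependence on dimension, but it needs order $\epsilon^{-1}\log(1/\beta)$ samples and its performance depends on the shape. Lam and Li [9] simulate from a fitted parametric model. Their confidence region grows with the number of parameters, which here is of order $(nK)^2$.

We strengthen the theorem of [2] in three steps.

1. Theorem 1 removes Boole's inequality within every jointly Gaussian group of faces. It holds for all plans simultaneously and bounds the cost as well as the risk. Its sample size is logarithmic in the horizon and, for $\epsilon\le0.15$, independent of $\epsilon$. Groups of size one give the model of [2].
2. Theorem 2 shows that this sample size is optimal up to an absolute constant, for $K\ge\max\{2n,9\}$, $\beta\le1/8$ and $\eta\le1$.
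3. Theorem 3 also removes the selection of faces when all faces are jointly Gaussian, at a slower rate.

These results concern data requirements. We make no claim about solver time.

The main step is Lemma 2, which compares two Gaussian vectors using only their two-dimensional marginals. It combines the inequalities of Slepian [10] and Ehrhard [11]. When the full covariance matrices are ordered, comparison above the median is known; see Fogarty [12] and also [13, Sec. 4.5]. That hypothesis fails here, because no multiple of a singular sample covariance dominates a nonsingular covariance. Logarithmic dependence on dimension is familiar from the additive comparison bounds for Gaussian maxima in [14], and slight inflation is used for the bootstrap in [15].

*Notation.* The standard normal distribution function is $\Psi$. Inequalities between vectors are componentwise, and $\preceq$ is the positive semidefinite order. The symbols $\bigwedge$ and $\bigvee$ mean "and" and "or". Logarithms are natural.

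## II. PROBLEM STATEMENT

### A. Planning under a joint chance constraint

We use the setting of [2]. The state follows $x_{t+1}=A_tx_t+B_tu_t\in\mathbb R^{n_x}$ from a known $x_0$. The inputs $\mathbf u=(u_0,\dots,u_{N-1})$ take values in a compact polyhedron $\mathcal U$ and incur a convex cost $J(\mathbf u)$.

There are $N_o$ obstacles, and obstacle $j$ has $F_j$ faces. The index $\ell=(t,j,i)$ refers to face $i$ of obstacle $j$ at time $t\in\{1,\dots,N\}$, so there are $K=N\sum_jF_j$ faces. Face $\ell$ has a random coefficient vector $d_\ell\in\mathbb R^n$, where $n=n_x+1$. With $\tilde x_\ell=[x_t^\top\ 1]^\top$, we call $d_\ell^\top\tilde x_\ell$ its *clearance*. An input sequence is *safe* if

$$
R(\mathbf u):=\Pr\Big(\bigvee_{t,j}\bigwedge_i d_\ell^\top\tilde x_\ell\le0\Big)\le\epsilon. \tag{1}
$$

Here $\epsilon\in(0,1/2)$, and we put $q:=\Psi^{-1}(1-\epsilon)>0$.

### B. Reformulation by groups of faces

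**Assumption 1.** The faces are partitioned into known groups. For each group $G$, the stacked vector $d_G=(d_\ell)_{\ell\in G}$ has law $\mathcal N(\mu_G,\Sigma_G)$, with unknown $\mu_G$ and $\Sigma_G\succeq0$. The dependence between groups is arbitrary.

One group suffices, for example, when the coefficients are affine functions of the state of a linear system with Gaussian initial state and noise. Singular covariances allow deterministic faces. For $S\subseteq G$, we write $\mu_S,\Sigma_S$ for the moments of $(d_\ell)_{\ell\in S}$.

The Big-M method [16] introduces binary variables $z_\ell$ with $\sum_iz_{(t,j,i)}<F_j$ and enforces only the *selected* faces, those with $z_\ell=0$. A *plan* is a pair $\pi=(\mathbf u,z)$ of admissible inputs and such binary variables. Define

$$
V_G(\pi;\mu,\Sigma):=\Pr_{d_G\sim\mathcal N(\mu_G,\Sigma_G)}\Big(\bigvee_{\ell\in G:\,z_\ell=0}d_\ell^\top\tilde x_\ell\le0\Big),
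$$

$$
\mathcal F(\mu,\Sigma):=\Big\{\pi:\sum_GV_G(\pi;\mu,\Sigma)\le\epsilon\Big\},\qquad
J^*(\mu,\Sigma):=\inf_{\pi\in\mathcal F(\mu,\Sigma)}J(\mathbf u). \tag{2}
$$

In a collision some selected face has nonpositive clearance. Hence, under the true moments, every plan in $\mathcal F(\mu,\Sigma)$ is safe. With singleton groups, (2) is the Boole reformulation with optimal risk allocation. With one group, it is the joint Big-M constraint and involves no union bound.

## III. COVARIANCE INFLATION APPROACH

### A. Pairwise concentration inequalities

**Assumption 2.** For each group we have $N_s\ge2$ i.i.d. samples $d_G^{(1)},\dots,d_G^{(N_s)}$ of $d_G$. Samples belonging to different groups may be dependent.

Let $\hat\mu_G$ be the sample mean and $\hat\Sigma_G$ the sample covariance, normalized by $N_s-1$. For $\beta\in(0,1)$, set

$$
\delta:=\frac{\sqrt{2n}+\sqrt{2\log\big((K+1)^2/\beta\big)}}{\sqrt{N_s-1}}. \tag{3}
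$$

**Lemma 1.** *Let Assumptions 1 and 2 hold and let $\delta<1$. With probability at least $1-\beta$,*

$$
|(\hat\mu_\ell-\mu_\ell)^\top w|\le\delta\sqrt{w^\top\Sigma_\ell w}, \tag{4}
$$

$$
(1-\delta)^2\Sigma_S\preceq\hat\Sigma_S\preceq(1+\delta)^2\Sigma_S \tag{5}
$$

*for every face $\ell$, every $w\in\mathbb R^n$, and every set $S$ of one or two faces from the same group.*

*Proof.* Put $h=\sqrt{2\log((K+1)^2/\beta)}$. Write $\Sigma_S=LL^\top$, where $L$ has full column rank $r\le2n$. The case $r=0$ is trivial. The matrix $(N_s-1)\hat\Sigma_S$ has the law of $LH^\top HL^\top$, where $H$ is an $(N_s-1)\times r$ matrix of independent standard normals. By [17, Theorem II.13], all singular values of $H$ are within $\sqrt r+h$ of $\sqrt{N_s-1}$, except with probability at most $2e^{-h^2/2}$. This gives (5) for $S$.

Next, $\hat\mu_\ell-\mu_\ell$ has the law of $\Sigma_\ell^{1/2}\xi/\sqrt{N_s}$ with $\xi\sim\mathcal N(0,I_n)$. Gaussian concentration gives $\|\xi\|_2\le\sqrt n+h$, except with probability at most $e^{-h^2/2}$. The Cauchy–Schwarz inequality then gives (4) for all $w$.

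There are at most $K(K+1)/2$ sets $S$. The total failure probability is therefore at most $(K^2+2K)e^{-h^2/2}<\beta$. ∎

### B. From pairs of faces to the whole horizon

Lemma 1 controls two faces at a time, while $V_G$ may involve up to $K$ faces. We bridge this gap with two classical results.

- *Slepian's inequality* [10]. Let $W,Y$ be centered Gaussian vectors with equal coordinate variances and $\mathbb EW_kW_l\ge\mathbb EY_kY_l$ for all $k,l$. Then $\Pr(W\le m)\ge\Pr(Y\le m)$ for all $m$. Taking limits from below in $m$ gives the same comparison for the events $W<m$ and $Y<m$.
- *Ehrhard's inequality* [11]. Let $\xi$ be standard Gaussian and let $D,D'$ be convex sets of probability in $(0,1)$. Then $\Psi^{-1}(\Pr(\xi\in\frac12D+\frac12D'))$ is at least the average of $\Psi^{-1}(\Pr(\xi\in D))$ and $\Psi^{-1}(\Pr(\xi\in D'))$.

**Lemma 2.** *Let $X\sim\mathcal N(0,C)$ and $Y\sim\mathcal N(0,C')$. Suppose that every principal submatrix of $C'-C$ of order one or two is positive semidefinite. Then, for every vector $m$,*

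$$
\Pr(Y<m)>\tfrac12\quad\Longrightarrow\quad\Pr(X<m)\ge\Pr(Y<m).
$$

*Proof.* Let $v_k=\sqrt{C'_{kk}-C_{kk}}$. The hypothesis gives $C'_{kl}-C_{kl}\le v_kv_l$. Take a scalar $g\sim\mathcal N(0,1)$ independent of $X$. The vector $X+gv$ has the same variances as $Y$, and its covariances are $C_{kl}+v_kv_l\ge C'_{kl}$. With $f(s):=\Pr(X+sv<m)$, Slepian's inequality and the symmetry of $g$ give

$$
\Pr(Y<m)\le\mathbb Ef(g)=\tfrac12\mathbb E[f(g)+f(-g)]. \tag{6}
$$

It remains to remove $g$. This is the rank-one case of comparison above the median [12], and we prove it for completeness. We claim that

$$
f(s)+f(-s)\le\max\{1,2f(0)\}\quad\text{for all }s. \tag{7}
$$

The number $f(s)$ is the standard Gaussian measure of the convex set $D_s=\{\xi:C^{1/2}\xi+sv<m\}$, and $\frac12D_s+\frac12D_{-s}\subseteq D_0$. Suppose that $f(s)+f(-s)>1$, so that both $D_s$ and $D_{-s}$ have positive measure.

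If one of them has measure one, it is convex and dense, hence the whole space. Then $f(0)=1$ and (7) holds.

Otherwise, write the two values as $\Psi(c+r)$ and $\Psi(c-r)$ with $r\ge0$. Their sum exceeds one, so $c>0$. The function $r\mapsto\Psi(c+r)+\Psi(c-r)$ is then nonincreasing on $[0,\infty)$, because $\Psi'(c+r)\le\Psi'(c-r)$. Thus $f(s)+f(-s)\le2\Psi(c)$. Ehrhard's inequality gives $\Psi(c)\le f(0)$, which proves (7).

By (6) and (7), $\Pr(Y<m)\le\max\{1/2,\Pr(X<m)\}$, and the lemma follows. ∎

### C. Robustifying the joint chance constraint

An error in the mean can also be absorbed by inflating the covariance.

**Lemma 3.** *Let $(\mu,\Sigma)$ and $(\mu',\Sigma')$ be any two sets of moments for a group $G$. Suppose that $a>0$ and $b\ge0$ satisfy*

$$
\Sigma_S\preceq a^2\Sigma'_S,\qquad|(\mu_\ell-\mu'_\ell)^\top w|\le b\sqrt{w^\top\Sigma'_\ell w}
$$

*for all $S\subseteq G$ with $|S|\le2$, all $\ell\in G$ and all $w$. Put $\lambda=a+b/q$. Then every plan with $V_G(\pi;\mu',\lambda^2\Sigma')\le\epsilon$ satisfies*

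$$
V_G(\pi;\mu,\Sigma)\le V_G(\pi;\mu',\lambda^2\Sigma').
$$

*Proof.* We may assume that $G$ contains a selected face. Write the vector of selected clearances as $m-X$ under $(\mu,\Sigma)$ and as $m'-X'$ under $(\mu',\Sigma')$, with $X$ and $X'$ centered. Let $\sigma'_\ell$ be the standard deviation of $X'_\ell$.

By hypothesis, $\Pr(\lambda X'<m')\ge1-\epsilon$. Each coordinate therefore satisfies $m'_\ell\ge q\lambda\sigma'_\ell$, also when $\sigma'_\ell=0$. Hence

$$
m_\ell\ge m'_\ell-b\sigma'_\ell\ge\Big(1-\frac b{q\lambda}\Big)m'_\ell=\frac a\lambda m'_\ell.
$$

Any two clearances are linear functions of the coefficients of two faces. So $X$ and $Y=aX'$ satisfy the covariance hypothesis of Lemma 2. Since $\Pr(Y<\frac a\lambda m')=\Pr(\lambda X'<m')>1/2$, that lemma yields

$$
\Pr(X<m)\ge\Pr\big(X<\tfrac a\lambda m'\big)\ge\Pr(\lambda X'<m').
$$

Taking complements completes the proof. ∎

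We propose to plan with the fitted model after inflating its covariance:

$$
\min_\pi\ J(\mathbf u)\quad\text{s.t.}\quad\pi\in\mathcal F(\hat\mu,\rho^2\hat\Sigma),\qquad\rho:=\frac{1+\delta/q}{1-\delta}. \tag{8}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\delta<1$, and let $\gamma\ge(1+\delta)\rho+\delta/q$. With probability at least $1-\beta$,*

$$
\mathcal F(\mu,\gamma^2\Sigma)\subseteq\mathcal F(\hat\mu,\rho^2\hat\Sigma)\subseteq\mathcal F(\mu,\Sigma). \tag{9}
$$

*On the same event, every feasible plan of (8) is safe and satisfies $V_G(\pi;\mu,\Sigma)\le V_G(\pi;\hat\mu,\rho^2\hat\Sigma)$ for each $G$, and*

$$
J^*(\mu,\Sigma)\le J^*(\hat\mu,\rho^2\hat\Sigma)\le J^*(\mu,\gamma^2\Sigma).
$$

*If $\epsilon\le0.15$ and $\eta\in(0,1]$, these conclusions hold with $\gamma=1+\eta$ whenever*

$$
N_s\ge1+\frac{100}{\eta^2}\Big(n+\log\frac{(K+1)^2}\beta\Big). \tag{10}
$$

*Proof.* We work on the event of Lemma 1, which does not depend on the plan.

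First compare the true moments with the primed moments $(\hat\mu,\hat\Sigma)$. By (4) and (5), Lemma 3 applies with $a=1/(1-\delta)$ and $b=\delta/(1-\delta)$, for which $\lambda=\rho$. A feasible plan of (8) has $V_G(\pi;\hat\mu,\rho^2\hat\Sigma)\le\epsilon$ in every group. This gives the inequality for each $G$, and summing gives the second inclusion.

Next compare $(\hat\mu,\rho^2\hat\Sigma)$ with the true moments, which now take the primed role. Lemma 3 applies with $b=\delta$ and $a=\gamma-\delta/q\ge(1+\delta)\rho$, for which $\lambda=\gamma$. Summing over groups gives the first inclusion. Safety and the cost bounds follow from (9).

Finally, $\epsilon\le0.15$ implies $q\ge1$, and (10) implies $\delta\le\eta/5$. Therefore

$$
(1+\delta)\rho+\frac\delta q\le\frac{(1+\delta)^2}{1-\delta}+\delta=1+\frac{4\delta}{1-\delta}\le1+\eta.\qquad∎
$$

Under the distributional assumptions of [2], we obtain cone constraints of the same type as in that paper.

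**Corollary 1.** *In Theorem 1, suppose that the groups are singletons and every $\Sigma_\ell\succ0$. With probability at least $1-\beta$, the following holds simultaneously for all plans and all allocations $\epsilon_\ell>0$ whose sum over the selected faces is at most $\epsilon$. If*

$$
\rho\,\Psi^{-1}(1-\epsilon_\ell)\,\|\hat\Sigma_\ell^{1/2}\tilde x_\ell\|_2\le\hat\mu_\ell^\top\tilde x_\ell
$$

*for every selected face, then $\Psi^{-1}(1-\epsilon_\ell)\|\Sigma_\ell^{1/2}\tilde x_\ell\|_2\le\mu_\ell^\top\tilde x_\ell$ for every selected face.*

*Proof.* On the event of Lemma 1, also $\hat\Sigma_\ell\succ0$. The two constraints then say that $V_{\{\ell\}}\le\epsilon_\ell$ under $(\hat\mu,\rho^2\hat\Sigma)$ and $(\mu,\Sigma)$, respectively. Apply Theorem 1. ∎

Thus the margin vanishes as $N_s\to\infty$, and both the trajectory and the risk allocation may be chosen after seeing the data.

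For larger groups, (8) is in general not a second-order cone program. It is, however, a chance-constrained program with a known distribution. With one group and deterministic face normals, it is convex for each fixed $z$ by log-concavity [18]. In all cases, independent standard normals $g_k$ produce a draw

$$
\hat\mu_G+\frac{\rho}{\sqrt{N_s-1}}\sum_{k=1}^{N_s}g_k\big(d_G^{(k)}-\hat\mu_G\big)
$$

from the inflated model. As in [9], sampling-based solvers can therefore use simulation in place of further observations. Their own failure probability is then added to $\beta$.

## IV. OPTIMALITY OF THE SAMPLE SIZE

Fix $\epsilon$, and consider all problems with one group, at most $K$ faces, and at most $n$ coefficients per face. A *planner* is any possibly randomized rule that maps the problem description, a cost budget and $N_s$ samples to an admissible input sequence.

A planner is *$(\eta,\beta)$-accurate* if it returns a safe input sequence within the budget, with probability at least $1-\beta$, whenever $\mathcal F(\mu,(1+\eta)^2\Sigma)$ contains a plan within the budget. For $\epsilon\le0.15$, Theorem 1 provides such a planner under (10): return any feasible plan of (8) that meets the budget.

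**Theorem 2.** *Let $\epsilon\in(0,1/2)$, $\eta\in(0,1]$, $\beta\in(0,1/8]$, $n\ge2$ and $K\ge\max\{2n,9\}$. Every $(\eta,\beta)$-accurate planner requires*

$$
N_s\ge\frac{n+\log(K/\beta)}{300\,\eta^2}.
$$

*Proof.* Put $\gamma=1+\eta$ and $T=N_s\eta^2$. We use the standard reduction to testing [19, Ch. 2]. Let $P,Q$ be two laws for one sample. Suppose an event $E$ concerning the output has probability at least $7/8$ when the samples come from $P$. Data processing for the Kullback–Leibler divergence gives

$$
\tfrac78\log\frac1{\Pr_Q(E)}\le N_s\,\mathrm{KL}(P\|Q)+\log2. \tag{11}
$$

We also use, for $y\ge0$,

$$
\mathrm{KL}\big(\mathcal N(0,e^{-y})\,\|\,\mathcal N(0,1)\big)=\tfrac12(e^{-y}-1+y)\le y^2/4. \tag{12}
$$

*Choosing when to cross.* Let $N=\lfloor K/3\rfloor\ge3$, and take the scalar system $x_{t+1}=x_t+u_t$ with $x_0=0$ and $|u_t|\le1$. The cost is $-x_N$ and the budget is $-2$. There is one obstacle, with clearances

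$$
\tfrac12-x_t,\qquad x_t-\tfrac32,\qquad\zeta_t,
$$

where the $\zeta_t$ are independent Gaussians of mean $q$. Under $Q$, all have variance $\gamma^2$. For $\tau=1,\dots,N-1$, the law $P_\tau$ changes the variance of $\zeta_\tau$ to $\gamma^{-2}$.

Under $P_\tau$, consider the trajectory that equals $0$ before time $\tau$, equals $1$ at time $\tau$, and equals $2$ afterwards. Select the first, third and second face in these three periods, respectively. After inflation by $\gamma^2$ the risk of this plan is exactly $\epsilon$. So the event $E_\tau$ that the output is safe for $P_\tau$ and meets the budget has probability at least $1-\beta$ under $P_\tau$.

Every trajectory within the budget visits $[1/2,3/2]$. Under $P_\tau$, a visit at any time other than $\tau$ has collision probability $\Psi(-q/\gamma)>\epsilon$. The events $E_\tau$ are therefore disjoint.

In particular, $\Pr_{P_2}(E_1)\le\beta$. Moreover, $\mathrm{KL}(P_1\|P_2)=\frac12(\gamma^2-\gamma^{-2})^2\le8\eta^2$, because $\gamma^2-\gamma^{-2}=\eta(\gamma+1+\gamma^{-1}+\gamma^{-2})\le4\eta$ for $\gamma\in[1,2]$. Since $\log2\le\frac13\log(1/\beta)$, inequality (11) gives

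$$
3\log2\le\log(1/\beta)\le16T. \tag{13}
$$

Some $\tau$ also has $\Pr_Q(E_\tau)\le1/(N-1)$, and (12) gives $\mathrm{KL}(P_\tau\|Q)\le4\eta^2$. By (11) and (13), $\log(N-1)\le\frac87(4T+6T)\le12T$. As $K\le8(N-1)$,

$$
\log K\le28T. \tag{14}
$$

*Choosing a direction.* Let $p=n-1$, $N=1$ and $x:=x_1=u_0\in[-1,1]^p$, with zero cost and zero budget. Take the $p$ deterministic slabs $\{|x^{(j)}|\le1/\gamma\}$ as obstacles. Add a half-space with clearance $\zeta^\top x+q\sqrt p$. This uses $2p+1\le K$ faces.

Under $Q$, let $\zeta\sim\mathcal N(0,\gamma^6I)$. For $v\in\{-1,1\}^p$, the law $P_v$ has $\zeta\sim\mathcal N(0,\Lambda_v)$, where $\Lambda_v$ has eigenvalue $\gamma^{-2}$ along $v$ and $\gamma^6$ on $v^\perp$. The point $x=v$ avoids the slabs and has risk $\epsilon$ after inflation by $\gamma^2$. So the event $E_v$ that the output is safe for $P_v$ has probability at least $1-\beta$ under $P_v$.

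A point that is safe for $P_v$ satisfies $\|x\|_2^2>p/\gamma^2$ and $x^\top\Lambda_vx\le p$. Its angle $\theta$ with $v$ therefore obeys

$$
\gamma^{-2}\cos^2\theta+\gamma^6\sin^2\theta<\gamma^2,
$$

so $\sin^2\theta<1/(\gamma^4+1)<1/2$. Hence $(v^\top x)^2>p\|x\|_2^2/2$.

For fixed $x$, Hoeffding's inequality shows that at most a fraction $2e^{-p/4}$ of the vectors $v$ have this property. Averaging over $v$, we find one with $\Pr_Q(E_v)\le2e^{-p/4}$. By (12), $\mathrm{KL}(P_v\|Q)\le16\eta^2$. Now (11) and (13) give

$$
p/4\le\tfrac87(16T+6T)+6T\le32T,
$$

so $n\le2p\le256T$. Adding (13) and (14) yields $n+\log(K/\beta)\le300T$. ∎

## V. KEEPING THE DISJUNCTION

Selecting faces in advance is itself conservative, since in (1) the separating face may depend on the realization. We now treat (1) directly. For $\kappa\ge0$, define

$$
R_\kappa(\mathbf u;\mu,\Sigma):=\Pr_{d\sim\mathcal N(\mu,\Sigma)}\Big(\bigvee_{t,j}\bigwedge_i d_\ell^\top\tilde x_\ell\le\kappa\|\Sigma_\ell^{1/2}\tilde x_\ell\|_2\Big).
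$$

This is the collision probability when each clearance is reduced by $\kappa$ standard deviations.

**Theorem 3.** *Let Assumptions 1 and 2 hold with one group, and let $\delta\le1/2$. For $\alpha\in(0,1)$, put $\kappa=9\sqrt{\delta\log(2K/\alpha)}$. With probability at least $1-\beta$, every $\mathbf u$ satisfies*

$$
R(\mathbf u)\le R_{2\kappa}(\mathbf u;\hat\mu,\hat\Sigma)+\alpha\le R_{4\kappa}(\mathbf u;\mu,\Sigma)+2\alpha.
$$

*Proof.* Call the faces with a common pair $(t,j)$ a block. For a random vector $y$, let $\Gamma(y)=\Pr(\bigvee_{t,j}\bigwedge_iy_\ell\le0)$.

We use Gordon's inequality [20, Theorem 1.1]. Let $W,W'$ be centered Gaussian vectors with equal variances. If the covariances of $W$ are at most those of $W'$ within blocks, and at least those of $W'$ across blocks, then $\Gamma(m+W)\le\Gamma(m+W')$ for all deterministic $m$. Blocks of unequal size are handled by repeating a coordinate, and strict and weak inequalities are exchanged by a limit in $m$.

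Work on the event of Lemma 1 and fix $\mathbf u$. Let $\sigma$ and $\hat\sigma$ be the vectors of true and estimated standard deviations of the clearances. Let $m+X$ and $m'+X'$ be the clearance vectors under $(\mu,\Sigma)$ and $(\hat\mu,\hat\Sigma)$, taken *in either order*. Here $X,X'$ are centered, with covariances $C,C'$.

By (5), $-3\delta\Sigma_S\preceq\hat\Sigma_S-\Sigma_S\preceq3\delta\Sigma_S$. Polarization and (4) give

$$
|C_{\ell\ell'}-C'_{\ell\ell'}|\le3\delta\sigma_\ell\sigma_{\ell'},\qquad|m_\ell-m'_\ell|\le\delta\sigma_\ell.
$$

Put $\omega_\ell^2=C'_{\ell\ell}-C_{\ell\ell}+3\delta\sigma_\ell^2\in[0,6\delta\sigma_\ell^2]$. Using new independent standard normals $g,g_\ell,g_{tj}$, define

$$
e_\ell=\sqrt{3\delta}\,\sigma_\ell g+\omega_\ell g_\ell,\qquad e'_\ell=\sqrt{6\delta}\,\sigma_\ell g_{tj}.
$$

The vectors $X+e$ and $X'+e'$ have equal variances. For distinct faces, the covariance of the first is $C_{\ell\ell'}+3\delta\sigma_\ell\sigma_{\ell'}$. This lies between $C'_{\ell\ell'}$ and $C'_{\ell\ell'}+6\delta\sigma_\ell\sigma_{\ell'}$, which are the covariances of the second across and within blocks. Gordon's inequality therefore applies.

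Let $r=\sqrt{2\delta\log(2K/\alpha)}$. By the Gaussian tail bound, each of the events $e\le3r\sigma$ and $e'\ge-\sqrt6\,r\sigma$ fails with probability at most $\alpha/2$. For any deterministic vector $h$,

$$
\begin{aligned}
\Gamma(m+X-h)&\le\Gamma(m+X+e-h-3r\sigma)+\alpha/2\\
&\le\Gamma(m+X'+e'-h-3r\sigma)+\alpha/2\\
&\le\Gamma(m'+X'-h-\kappa\sigma)+\alpha.
\end{aligned}
$$

The last step uses $\delta+(3+\sqrt6)r\le\kappa$, which holds because $\delta\le1/2<\log(2K/\alpha)$.

For the first claimed inequality, put the true model first, take $h=0$ and use $\sigma\le2\hat\sigma$. For the second, reverse the order and take $h=2\kappa\hat\sigma\le3\kappa\sigma$. ∎

For $\alpha<\epsilon/2$, the constraint $R_{2\kappa}(\mathbf u;\hat\mu,\hat\Sigma)\le\epsilon-\alpha$ thus implies safety with confidence $1-\beta$. It accepts every input sequence with $R_{4\kappa}(\mathbf u;\mu,\Sigma)\le\epsilon-2\alpha$. A margin $4\kappa\le\eta\le1$ is reached with

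$$
N_s=O\big(\eta^{-4}(n+\log(K/\beta))\log^2(2K/\alpha)\big).
$$

The constant is large, and we do not claim that this rate is optimal.

## VI. CASE STUDY

We evaluate the bounds analytically for a vehicle that must stay clear of a drifting wall. Let $x_{t+1}=u_t\in[-10,10]$, with cost $\max_{1\le t\le N}x_t$. The clearance is $x_t-w_t$, where $w_t$ is a random walk from zero with independent $\mathcal N(0,1/N)$ increments. The planner knows only that the coefficients are jointly Gaussian. We take $N=K=10^4$, $n=2$, $\epsilon=0.05$ and $\beta=10^{-3}$.

With $N_s=5000$ sampled wall trajectories, the sample covariance of the wall is singular while the true one is not. Formula (3) gives $\delta<0.129$, so $\rho<1.24$ and Theorem 1 applies with $\gamma=1.48$. Lévy's maximal inequality gives

$$
\Pr\big(\max_tw_t\ge1.96\big)\le2\Psi(-1.96)\le\epsilon.
$$

Hence, with confidence $0.999$, every feasible plan of (8) is safe and the optimal cost is at most $1.96\gamma<2.91$.

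Now consider a plan of cost $c$ that is certified by Boole's inequality over time, even with exact moments and optimal risk allocation. Necessarily $c>0$. The last $1000$ wall positions have variance at least $0.9$, so $1000\,\Psi(-c/\sqrt{0.9})\le0.05$. This forces $c>3.69$. Thus (8) with $5000$ samples attains a lower cost than the formulations of [2]–[4] can attain with unlimited data.

## VII. CONCLUSIONS

For jointly Gaussian obstacles, accurate moment estimates for pairs of faces suffice to certify a chance constraint over the whole horizon. Inflating the sample covariance therefore removes the loss due to Boole's inequality, with a sample size that is logarithmic in the horizon. This size is optimal up to a constant in the range covered by Theorems 1 and 2. Two questions remain open: whether the exact disjunction admits an $\eta^{-2}$ rate with polylogarithmic dependence on the horizon, and how to solve (8) in real time.
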